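# Limits of Quantile Constrained Reinforcement Learning: The Approximation Loss as a Long-Horizon Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Constrained Policy Optimization (QCPO) approximates the $(1-\epsilon_0)$-quantile of a discounted cost by an expected sum that contains a density-weighted additional cost. If the quantile has temporal differences at most $\gamma R$ and the distribution function is $\epsilon$-close to linear around it, the stated error is about $\epsilon RH$, where $H=1/(1-\gamma)$. This paper determines how far that error can be improved, for fixed $\epsilon$ and long horizons.

First, under the same two assumptions, the quantile and the CVaR lie within $O(\epsilon RH+RH^{2/3})$ of the ordinary expected cost, uniformly in $\epsilon_0$. No additional cost is needed. Second, when $1\ll\log(1/\epsilon_0)\ll H$, every algorithm needs $\epsilon_0^{-1+o(1)}$ simulator calls to beat the order $\epsilon RH$. The hard instances have continuous state and action spaces, have deterministic dynamics, and satisfy both assumptions at every state.

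Under a pointwise form of the smoothness assumption, the two bounds agree up to a factor $(1+\epsilon)^4$. If also $\log(1/\epsilon_0)\gg\log H$, the minimax error stays near $\epsilon RH/2$ from slightly more than $H$ calls up to $\epsilon_0^{-1+o(1)}$ calls, and it falls to $o(RH)$ at $\epsilon_0^{-1-o(1)}$ calls.

## 1 Introduction

Constrained reinforcement learning (RL) maximizes an expected return $V^\pi(s_0)$ while limiting the cumulative cost $X^\pi(s_0)=\sum_{t\ge0}\gamma^tc(s_t,a_t)$. The usual formulation limits the mean:

$$\text{maximize } V^\pi(s_0)\quad\text{subject to}\quad C^\pi(s_0):=\mathbb E X^\pi(s_0)\le d_{th}.\tag{ExpCP}$$

A reliability specification instead limits the outage probability $\Pr[X^\pi(s_0)>d_{th}]$ to $\epsilon_0$. In terms of the $u$-quantile $q^\pi_u$ of the cost, this reads

$$\text{maximize } V^\pi(s_0)\quad\text{subject to}\quad q^\pi_{1-\epsilon_0}(s_0)\le d_{th}.\tag{QuantCP}$$

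Jung, Cho, Park and Sung [7] proposed QCPO, a state-based method for (QuantCP). They assume that the quantile has bounded temporal differences (TD), with parameter $R$, and that the cumulative distribution function (CDF) is almost linear near the quantile, with parameter $\epsilon$. For deterministic dynamics, they express the quantile as an expected sum of the cost and an additional cost, up to the approximation loss

$$\frac{\epsilon}{1-\epsilon}RH,\qquad H:=\frac1{1-\gamma}.\tag{1}$$

The additional cost involves tail densities, which QCPO obtains by fitting a Weibull tail.

The loss (1) does not depend on $\epsilon_0$. To see why this matters, consider a communication link with a target outage probability of $10^{-9}$. Monte Carlo evaluation needs about $10^9$ episodes, because a rare transition could lead to a catastrophe. The assumptions of QCPO forbid any transition that moves the quantile by more than $R$, so they exclude this obvious obstacle. One may then hope that a better additional cost, or a better tail model, reduces (1) with a moderate amount of data.

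We show that this hope fails in the worst case, and that a simpler method already reaches the limit.

- **The expected cost attains the order of (1)** (Section 3). Under the two assumptions, the mean, the quantile and the CVaR differ by $O(\epsilon RH+RH^{2/3})$. The dynamics may be stochastic. Under a pointwise form of the smoothness assumption, the leading term is $\epsilon(1+\epsilon)RH$, slightly smaller than (1).
- **Doing better takes nearly $1/\epsilon_0$ samples** (Section 4). When $1\ll\log(1/\epsilon_0)\ll H$, we construct continuous-space instances that satisfy all these assumptions and whose quantiles differ by more than $\epsilon(1+\epsilon)^{-3}RH$. Distinguishing them takes $\epsilon_0^{-1+o(1)}$ simulator calls. This limits both estimation and safe policy selection.

Both results concern fixed $\epsilon$ and large $H$. As in [7], the assumptions are imposed at the single level $1-\epsilon_0$.

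## 2 Background and Related Works

**Quantile Constrained RL.** We consider a constrained Markov decision process (CMDP) with standard Borel state and action spaces, a bounded nonnegative cost, and a stationary policy $\pi$. Put $u=1-\epsilon_0$ and $L=\log(1/\epsilon_0)$. We write $F_s$, $p_s$ and $q(s)$ for the CDF, the density and the $u$-quantile of $X^\pi(s)$. The conditional value at risk is

$$\mathrm{CVaR}^\pi_u(s)=\mathbb E[X^\pi(s)\mid X^\pi(s)\ge q(s)].$$

Throughout, $p_s$ is continuous and $p_s(q(s))>0$.

The additional cost of [7] is

$$\tilde c^\pi_u(s,a)=\left(\frac{p_{s'}\big((q(s)-c(s,a))/\gamma\big)}{\gamma\,p_s(q(s))}-1\right)\big(c(s,a)+\gamma q(s')\big),$$

where $s'$ is the next state. Theorem 2 of [7] gives the error (1). Theorem 3 there freezes the additional cost at a nearby policy, using a further Lipschitz assumption. Table 1 compares these results with ours. Our proofs do not use them.

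**Table 1:** Expectation forms of the quantile. Assumptions 1, 2 and 2⁺ are stated in Section 3.2.

| Result | Additional cost | Dynamics | Assumptions | Error |
|---|---|---|---|---|
| [7], Theorem 2 | depends on the policy | deterministic | 1, 2 | $\frac{\epsilon}{1-\epsilon}RH$ |
| [7], Theorem 3 | frozen at a nearby policy | deterministic | 1, 2, Lipschitz in KL | the same, plus a KL term |
| Theorem 1(a) | none | any | 1, 2 | $O(\epsilon RH+RH^{2/3})$ |
| Theorem 1(b) | none | any | 1, 2⁺ | $\epsilon(1+\epsilon)RH+O(RH^{3/4})$ |

**Learning Outage Constraints.** Chow et al. [2] use trajectory-based gradients. Li, Ruan and Geng [8] attribute the empirical conservatism of QCPO to its approximation, and they sample quantile gradients directly. Gao et al. [5] use extreme value theory to model the tail.

The closest statistical results are the following two. Tangri and Calliess [13] show that Monte Carlo estimators of indicator and CVaR constraints have relative variance inversely proportional to the tail probability. They use Cantelli's inequality instead, with a margin of about $\epsilon_0^{-1/2}$ standard deviations. Lu and Yi [9] give nearly matching sample bounds for tabular chance-constrained MDPs, with a margin in probability. Neither analysis uses the regularity assumptions of QCPO. Our lower bound holds for all algorithms within those assumptions, and our margin does not grow as $\epsilon_0\to0$.

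**Martingales and Large Deviations.** Azuma's inequality [1] gives $|q(s_0)-C^\pi(s_0)|=O(R\sqrt{HL})$ for $\epsilon_0\le1/2$ if the conditional *mean* has increments at most $R\gamma^t$. We assume this only for one conditional quantile.

Several of our tools are classical. Conditional CVaR is a supermartingale by the minimization formula of Rockafellar and Uryasev [11], and Lemma 1 is a discrete Tanaka formula for its decrease. Stopping when a conditional quantile reaches a level is the idea behind Lévy's maximal inequality and the John–Strömberg inequality [12]. Devroye and Lugosi [3] bound quantile spacings for functions of independent variables, in the spirit of Lemma 6. The lower bound uses exponential tilting [10], the Cramér–Lundberg renewal argument [4], and a standard indistinguishability argument.

## 3 Quantile Constrained RL without an Additional Cost

### 3.1 Motivation: Problem of Applying Martingale Inequalities to a Quantile

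The conditional quantile of the total cost after $t$ steps is

$$Q_t=\sum_{k<t}\gamma^kc(s_k,a_k)+\gamma^tq(s_t).$$

It starts at $q(s_0)$ and converges to the realized cost. Hence $q(s_0)-C^\pi(s_0)$ is its total expected decrease.

A nearly linear CDF makes $Q_t$ nearly a martingale only after each transition is weighted by a density at the next state. These densities can differ greatly between successor states, so the unweighted drift need not be small at a given step. This is why QCPO uses density weights.

We show that the unweighted drift is nevertheless small on average over a long horizon. A large drift requires a large hazard rate at the quantile, and hence a density that falls steeply somewhere above the quantile. Smoothness at *later* states implies that such a fall can survive only on trajectories whose quantile does not return to it. The tail mass left behind on those trajectories is limited, which limits the total drift.

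### 3.2 Theoretical Results

The first two assumptions are those of [7]. Proofs are in Appendix B.

**Assumption 1 (Bounded quantile differences).** For every transition $(s,a,s')$ possible under $\pi$,

$$|c(s,a)+\gamma q(s')-q(s)|\le\gamma R,\qquad \Big|q(s)-F_s^{-1}\Big(F_{s'}\Big(\frac{q(s)-c(s,a)}\gamma\Big)\Big)\Big|\le R.$$

**Assumption 2 (Smooth CDF).** For some $0<\epsilon<1/2$, every state $s$, and every $y$ with $0<|y-q(s)|\le R$,

$$\frac{p_s(q(s))}{1+\epsilon}\le\frac{F_s(q(s))-F_s(y)}{q(s)-y}\le\frac{p_s(q(s))}{1-\epsilon}.$$

In [7] the CDF is also taken to be strictly increasing on all of $[0,\infty)$. We omit this because Assumption 1 rules it out: $Q_t$ never exceeds $q(s_0)+RH$, so by Lévy's zero-one law neither does the total cost.

For sharp constants we use a pointwise version of Assumption 2.

**Assumption 2⁺ (Smooth density).** Let $0<\epsilon<1/2$ and $\theta=2\log(1+\epsilon)$. For every state $s$, the function $\log p_s$ is $(\theta/R)$-Lipschitz on $[q(s)-R,q(s)+R]$.

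Assumption 2⁺ implies Assumption 2, because $(1-e^{-\theta})/\theta\ge e^{-\theta/2}=1/(1+\epsilon)$ and $\theta/(e^\theta-1)\ge1-\theta/2\ge1-\epsilon$.

**Theorem 1.** *Let $\gamma,\epsilon_0\in(0,1)$, and suppose that the first inequality of Assumption 1 holds. Then*

$$C^\pi(s_0)-\min\{\Delta,\epsilon_0RH\}\le q^\pi_u(s_0)\le\mathrm{CVaR}^\pi_u(s_0)\le C^\pi(s_0)+\Delta$$

*in each of the following cases.*

*(a) Assumption 2 holds and $\Delta=126R(\epsilon H+H^{2/3})$.*

*(b) Assumption 2⁺ holds and $\Delta=\epsilon(1+\epsilon)RH+C_0RH^{3/4}$, where $C_0$ is an absolute constant.*

Thus, at the accuracy of Theorem 1, the policy-independent additional cost sought in [7] can be taken to be zero. To state the consequence for optimization, let $\mathcal L_{exp}$ and $\mathcal L_{quant}$ be the Lagrangians of (ExpCP) and (QuantCP) with a common multiplier $\lambda\ge0$.

**Corollary 1.** *Suppose that every policy in a class $\Pi$ satisfies the hypotheses of Theorem 1 with the same $R$ and $\Delta$.*

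*(i) A solution of (ExpCP) over $\Pi$ with threshold $d_{th}-\Delta$ is feasible for (QuantCP). Its return is at least that of every policy in $\Pi$ whose quantile is at most $d_{th}-\Delta-\min\{\Delta,\epsilon_0RH\}$.*

*(ii) For all $\pi,\pi'\in\Pi$,*

$$\mathcal L_{quant}(\pi')-\mathcal L_{quant}(\pi)\ge\mathcal L_{exp}(\pi')-\mathcal L_{exp}(\pi)-2\lambda\Delta.$$

*Proof.* The upper bound on the quantile gives feasibility. The lower bound shows that each competing policy satisfies the tightened expectation constraint. Part (ii) follows from $|\mathcal L_{quant}-\mathcal L_{exp}|\le\lambda\Delta$. ∎

The policy improvement theorem of [7] loses a term of order $\lambda\epsilon RH^2$ at each update. The loss in (ii) is linear in $H$, and it is paid once between the first and last policies.

## 4 Lower Bound on the Approximation Loss

An algorithm knows the state and action spaces, the policies, and the parameters $\gamma,\epsilon_0,\epsilon,R$. In one *query*, it chooses any state and action and observes the reward, the cost and the next state. It may be adaptive and randomized. This covers any method that learns its critics, density weights or tail models from sampled transitions.

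**Theorem 2.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Suppose that $L\ge C_\epsilon$ and $H\ge C_\epsilon L$, and put*

$$\Delta_0=\frac{\epsilon RH}{(1+\epsilon)^3},\qquad n^*=\frac1{\epsilon_0}\exp\Big\{-C_\epsilon\Big(1+\frac{L^{3/2}}{\sqrt H}\Big)\Big\}.$$

*There are two policies $\pi_0,\pi_1$ and a family of CMDPs on common continuous state and action spaces, with deterministic dynamics and costs in $[0,2R]$. Both policies satisfy Assumptions 1 and 2⁺ in every member. For algorithms that make at most $n^*$ queries, the following hold.*

*(a) Every estimator of $q^{\pi_1}_u(s_0)$ errs by more than $\Delta_0/2$ with probability at least $0.45$ in some member.*

*(b) There is a threshold $d_{th}$ at which $\pi_0$ is feasible in every member. In one member, $\pi_1$ has return $H$ and quantile at most $d_{th}-\Delta_0$. Any algorithm that selects a feasible policy from $\{\pi_0,\pi_1\}$ with probability at least $0.9$ in every member obtains return zero in that member with probability at least $0.8$.*

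We have $n^*=\Omega_\epsilon(1/\epsilon_0)$ when $L^3\le H$, and $n^*=\epsilon_0^{-1+o(1)}$ when $L\to\infty$ and $L=o(H)$. The necessary number of queries can therefore be almost exponential in the horizon. Under Assumption 2⁺ and as $\epsilon_0\to0$, part (b) shows that the leading term of the margin in Corollary 1(i) is optimal up to $(1+\epsilon)^4$ within this budget.

### 4.1 Overall Structure of the Hard Instances

It is convenient to center the costs and take $R=1$. In the *reference instance*, the initial state loops forever and incurs i.i.d. costs $\xi$ with mean $-v\approx-\epsilon$. The quantile is about $-vH$. We choose $\xi$ so that $\mathbb Ee^{h\xi}=1$ for some $h$ just below $\theta$.

Near zero, a tail proportional to $e^{-hx}$ almost solves the distributional Bellman equation of this loop. In a *modified instance*, a set of actions of probability $\delta\approx\epsilon_0$ leads to a trap, which supplies the mass needed to sustain this tail. The quantile of the initial state then moves to zero.

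The difficulty is that the trap must itself obey the assumptions forever. Its quantile must be zero and its density must be smooth there, yet a constant fraction of its mass must lie not far below zero. We achieve this by making the trap wait before it reveals any randomness. During the wait, discounting shrinks the window on which smoothness is required. The trap then reveals a monotone transform of an i.i.d. discounted sum, one small increment at a time.

### 4.2 Minimax Error

Let $\mathcal E(n)$ be the infimum of the numbers $e$ for which some $n$-query algorithm estimates $q^\pi_u(s_0)$ within $eRH$ with probability at least $2/3$. This must hold for every CMDP and policy with costs in $[0,2R]$ that satisfy Assumptions 1 and 2⁺.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$. Let $H\to\infty$ with $L/\log H\to\infty$ and $L/H\to0$.*

*(a) If $n/H\to\infty$ and $n\le\epsilon_0^{-(1-\eta)}$, then eventually*

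$$\frac{\epsilon}{2(1+\epsilon)^3}\le\mathcal E(n)\le\frac{\epsilon(1+\epsilon)}2+o(1).$$

*The upper bound is attained by an empirical mean plus a constant.*

*(b) If $n\epsilon_0/H\to\infty$, and in particular if $n\ge\epsilon_0^{-(1+\eta)}$, then $\mathcal E(n)\to0$. This is attained by an empirical quantile.*

*With Assumption 2 in place of Assumption 2⁺, the same holds with upper bound $63\epsilon+o(1)$ in (a).*

## 5 Conclusion

For fixed $\epsilon$, long horizons and the small outage levels of Theorem 3, the approximation loss of QCPO has the order of the minimax error. The expected cost attains that order, and improving on it takes essentially the sample size of Monte Carlo outage estimation.

These are asymptotic worst-case statements, and they do not assess the experiments of [7] at $\gamma=0.99$. We have not determined the best remainder terms in Theorem 1, which dominate if $\epsilon$ decreases quickly with $H$. The lower bound also leaves open what can be gained by assuming regularity at several quantile levels.

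## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

[2] Y. Chow, M. Ghavamzadeh, L. Janson and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *Journal of Machine Learning Research*, 18, 2018.

[3] L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. *Annals of Probability*, 36, 2008.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[5] S. Gao et al. Extreme value policy optimization for safe reinforcement learning. arXiv:2601.12008.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[7] W. Jung, M. Cho, J. Park and Y. Sung. Quantile constrained reinforcement learning: A reinforcement learning framework constraining outage probability. *NeurIPS*, 2022. arXiv:2211.15034.

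[8] C. Li, G. Ruan and H. Geng. Tilted quantile gradient updates for quantile-constrained reinforcement learning. arXiv:2412.13184.

[9] C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.

[10] W. Richter. Local limit theorems for large deviations. *Theory of Probability and Its Applications*, 2, 1957.

[11] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

[12] J.-O. Strömberg. Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. *Indiana University Mathematics Journal*, 28, 1979.

[13] R. Tangri and J.-P. Calliess. Cantelli constrained policy optimization. arXiv:2601.22993.

## A More Background

Besides basic martingale theory and the central limit theorem, we use two published results.

**Hoeffding's inequality** [6]. If $\xi_t\in[-1,1]$ are independent and $Z=\sum_t\gamma^t\xi_t$, then for $x\ge0$ each of $\Pr[Z-\mathbb EZ\ge x]$ and $\Pr[Z-\mathbb EZ\le-x]$ is at most $e^{-x^2/(2H)}$.

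**Renewal theorem on the line** [4, Section XI.9]. Let $S_j$ be a random walk from zero whose steps have a density and a finite mean $v>0$. For every continuous compactly supported function $\varphi$,

$$\sum_{j\ge0}\mathbb E\varphi(x-S_j)\longrightarrow\frac1v\int\varphi\qquad(x\to\infty).$$

## B Proofs

We scale the costs so that $R=1$.

### B.1 Proof of Theorem 1

Write $X=X^\pi(s_0)$. Let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t)$. Define

$$g_t(x)=\Pr[X>x\mid\mathcal F_t]/\epsilon_0,\qquad f_t=-g_t'.$$

For each $x$, the process $g_t(x)$ is a bounded martingale. By the Markov property, Assumption 1, and $Q_t\to X$,

$$g_t(Q_t)=1,\qquad|Q_{t+1}-Q_t|\le\gamma^{t+1},\qquad|X-Q_0|\le H.\tag{2}$$

We call $[Q_t-\gamma^t,Q_t+\gamma^t]$ the *window* at time $t$. The smoothness assumptions describe $g_t$ on this window. Put

$$\ell_t(x)=\min\{g_t(x),1\}-\mathbb E_t\min\{g_{t+1}(x),1\},\qquad D_t=\int\ell_t(x)\,dx.$$

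Let $I_t$ be the open interval between $Q_t$ and $Q_{t+1}$.

**Lemma 1.** *We have $\ell_t\ge0$ and, for $x\ne Q_t$,*

$$\ell_t(x)=\mathbb E_t\big[|g_{t+1}(x)-1|\,\mathbf 1\{x\in I_t\}\big].\tag{3}$$

*For every $x$ and every bounded stopping time $\sigma$,*

$$\mathbb E_\sigma\sum_{t\ge\sigma}\ell_t(x)\le1,\qquad\mathbb E\sum_{t\ge0}\ell_t(x)=\min\{g_0(x),1\}-\Pr[X>x].\tag{4}$$

*Consequently, $\mathrm{CVaR}^\pi_u(s_0)-C^\pi(s_0)=\mathbb E\sum_tD_t$.*

*Proof.* If $x\ge Q_t$, then $g_t(x)\le1$, and the martingale property gives $\ell_t(x)=\mathbb E_t(g_{t+1}(x)-1)^+$. If $x<Q_t$, then $\ell_t(x)=\mathbb E_t(1-g_{t+1}(x))^+$. Since $g_{t+1}$ is nonincreasing and equals 1 at $Q_{t+1}$, we obtain (3).

The $\ell_t(x)$ are the predictable decrements of the $[0,1]$-valued supermartingale $\min\{g_t(x),1\}$. By Lévy's zero-one law, this supermartingale converges to $\mathbf 1\{X>x\}$. This gives (4).

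Finally, integrate the equality in (4) and use

$$\int_0^\infty\min\{g_0(x),1\}\,dx=Q_0+\mathbb E(X-Q_0)^+/\epsilon_0=\mathrm{CVaR}^\pi_u(s_0).\qquad∎$$

Consider a block of times from $t_0$ to $t_1=t_0+N$, and put

$$\rho=\gamma^{t_0},\qquad w=\gamma^{t_1}/2,\qquad m_t(x)=g_t(x)-g_t(x+w).$$

**Lemma 2 (Drift in one block).** *Suppose that $\kappa\in(0,1)$ and $A>0$ satisfy the following conditions.*

*(F1) $m_t(x+w)\ge(1-\kappa)m_t(x)$ whenever $t_0\le t\le t_1$ and $[x,x+2w]$ lies in the window at time $t$.*

*(F2) $D_t\le A\rho\,m_t(Q_t)$ for $t_0\le t<t_1$.*

*Then, for every integer $K\ge1$,*

$$\mathbb E\sum_{t_0\le t<t_1}D_t\le\rho\big[NA(\kappa+2/K)+5K^2\big].$$

*Proof.* Define the random probability measure

$$\nu(dy)=f_{t_1}(y)\mathbf 1\{y>Q_{t_1}\}\,dy.$$

*Step 1: smoothness extends above the window.* Fix $t\in[t_0,t_1)$ and an $\mathcal F_t$-measurable point $x\ge Q_t$. Let $\tau$ be the first $k\in[t,t_1]$ with $Q_k+\gamma^k\ge x+2w$, and let $\tau=\infty$ if there is none.

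If $\tau$ is finite, then $[x,x+2w]$ lies in the window at time $\tau$. This is clear when $\tau=t$. When $\tau>t$, it follows from

$$Q_\tau-\gamma^\tau\le Q_{\tau-1}<x+2w-\gamma^{\tau-1}\le x.$$

If $\tau=\infty$, then $Q_{t_1}<x$, so $m_{t_1}(x)=\nu((x,x+w])$.

Stop the martingale $(1-\kappa)m_k(x)-m_k(x+w)$ at $\min\{\tau,t_1\}$. By (F1),

$$(1-\kappa)m_t(x)-m_t(x+w)\le\mathbb E_t\,\nu((x,x+w]).\tag{5}$$

*Step 2: a large hazard rate leaves mass nearby.* Let $x_j=Q_t+jw$. Since $\sum_{j\ge0}m_t(x_j)=1$, some $j^*<K$ has $m_t(x_{j^*})\le1/K$. Summing (5) over the points $x_j$ with $j<j^*$ gives

$$m_t(Q_t)\le\kappa+\frac1K+\mathbb E_t\,\nu((Q_t,Q_t+Kw]).\tag{6}$$

*Step 3: few locations have a large hazard rate.* Call $t$ *steep* if $m_t(Q_t)>\kappa+2/K$. By (F2), the times that are not steep contribute at most $NA\rho(\kappa+2/K)$.

For $i\in\mathbb Z$, let $U_i=[iKw,(i+1)Kw)$. Let $\sigma_i$ be the first steep time in $[t_0,t_1)$ with $Q_t\in U_i$, and let $\sigma_i=t_1$ if there is none. On $\{\sigma_i<t_1\}$, inequality (6) gives $\mathbb E_{\sigma_i}\nu(U_i\cup U_{i+1})\ge1/K$. Hence

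$$\sum_i\Pr[\sigma_i<t_1]\le K\sum_i\mathbb E\,\nu(U_i\cup U_{i+1})=2K.$$

When $Q_t\in U_i$, formula (3) shows that $\ell_t$ vanishes outside the $\rho$-neighborhood of $U_i$. This neighborhood has length $Kw+2\rho\le5K\rho/2$. Integrate the first part of (4), with $\sigma=\sigma_i$, over the neighborhood. The steep times with $Q_t\in U_i$ then contribute at most $(5K\rho/2)\Pr[\sigma_i<t_1]$ in expectation. Summing over $i$ gives $5K^2\rho$. ∎

Suppose that (F1) and (F2) hold with the same $\kappa$ and $A$ on all blocks $t_0=0,N,2N,\dots$. Take $K=\lceil N^{1/3}\rceil\le2N^{1/3}$. The values of $\rho$ sum to $1/(1-\gamma^N)\le\gamma^{-N}H/N$. Lemmas 1 and 2 therefore give

$$\mathrm{CVaR}^\pi_u(s_0)-C^\pi(s_0)\le\gamma^{-N}H\big[A\kappa+(2A+20)N^{-1/3}\big].\tag{7}$$

By (2), the left side is also at most $2H$.

**Upper bound in case (a).** By the bound $2H$, we may assume $\epsilon\le1/25$ and $H\ge6$. Take $N=\lfloor H/3\rfloor\ge H/6$. Then $\gamma^N\ge2/3$ and $w\ge\rho/3$.

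With $\bar f_t=f_t(Q_t)/(1-\epsilon^2)$, Assumption 2 says that

$$|g_t(Q_t+y)-1+\bar f_ty|\le\epsilon\bar f_t|y|\qquad(|y|\le\gamma^t).$$

If $[x,x+2w]$ lies in the window, both $m_t(x)$ and $m_t(x+w)$ lie between $(1-6\epsilon)\bar f_tw$ and $(1+6\epsilon)\bar f_tw$. Thus (F1) holds with $\kappa=12\epsilon$.

For $x\in I_t$, we have $|g_{t+1}(x)-1|\le g_{t+1}(Q_t-\gamma^t)-g_{t+1}(Q_t+\gamma^t)$. By (3) and the martingale property,

$$D_t\le\rho\big[g_t(Q_t-\gamma^t)-g_t(Q_t+\gamma^t)\big]\le2(1+\epsilon)\bar f_t\rho^2.$$

Since $m_t(Q_t)\ge(1-\epsilon)\bar f_t\rho/3$, condition (F2) holds with $A=7$. The right side of (7) is at most $126\epsilon H+93H^{2/3}$.

**Upper bound in case (b).** On each window of the block, $\log f_t$ is Lipschitz with constant $\theta\gamma^{-t}\le\theta/(2w)$. Hence (F1) holds with $\kappa=1-e^{-\theta/2}=\epsilon/(1+\epsilon)$, and

$$m_t(Q_t)\ge f_t(Q_t)\int_0^we^{-\theta y/(2w)}dy=\frac{2w\kappa}\theta f_t(Q_t).$$

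By (3) and Fubini's theorem,

$$D_t=\mathbb E_t\int_{I_t}|y-Q_t|f_{t+1}(y)\,dy.$$

The closure of $I_t$ lies in the window at time $t+1$. Also, Fatou's lemma applied to difference quotients gives $\mathbb E_tf_{t+1}(Q_t)\le f_t(Q_t)$. Therefore

$$D_t\le\rho^2f_t(Q_t)\int_0^1ye^{\theta y}dy.$$

Now

$$\theta\int_0^1ye^{\theta y}dy=e^\theta-\frac{e^\theta-1}\theta\le e^\theta-e^{\theta/2}=\epsilon(1+\epsilon).$$

Since $2w=\gamma^N\rho$, condition (F2) holds with $A=\gamma^{-N}(1+\epsilon)^2$.

We may assume $H\ge2$. Take $N=\lceil H^{3/4}\rceil$, so that $\gamma^{-2N}=1+O(H^{-1/4})$. Then (7) is at most $\epsilon(1+\epsilon)H+O(H^{3/4})$, with an absolute implied constant.

**The remaining inequalities.** The quantile is at most the CVaR by definition. Next, replace $c$ by $\sup c-c$ and $u$ by $1-u$. This preserves the first inequality of Assumption 1 and both smoothness assumptions. The upper bound for the new cost gives $C^\pi(s_0)-Q_0\le\Delta$. Finally, (2) gives $\mathbb EX-Q_0\le H\Pr[X>Q_0]=\epsilon_0H$. ∎

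### B.2 Proof of Theorem 2

In this subsection, constants depend only on $\epsilon$. The notation $o(1)$ and the word "eventually" refer to $\min\{L,H/L\}\to\infty$. We construct costs in $[-1,1]$. Adding 1 to every cost at the end shifts each quantile by $H$ and preserves the assumptions.

We use one observation repeatedly. Suppose that Assumption 2⁺ holds at $s$. Then $F_s^{-1}(F_s(y))=y$ for $|y-q(s)|\le1$. For a self-loop at $s$, the second inequality of Assumption 1 therefore follows from the first. For any transition with zero TD, both inequalities hold trivially.

**Lemma 3 (Discounted i.i.d. sums).** *Fix a $C^1$ density supported in $[-1,1]$. Let $\xi_t$ be i.i.d. with this density, and let $z_u$ be the $u$-quantile of $Z=\sum_t\gamma^t\xi_t$. There is a constant $C_1$, depending only on the density, such that eventually $|z_u-\mathbb EZ|\le\sqrt{2HL}$ and*

$$p_Z(x)>0,\qquad|(\log p_Z)'(x)|\le C_1\sqrt{L/H}\qquad\text{for }|x-z_u|\le\sqrt{HL}.$$

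*Proof.* The bound on $z_u$ is Hoeffding's inequality. The density $p_Z$ is $C^1$ because that of $\xi_0$ is.

Let $\Lambda(\alpha)=\log\mathbb Ee^{\alpha Z}$. For tilts in $[-1,1]$, the variance of the exponentially tilted $\xi_0$ lies between two positive constants. Hence $\Lambda''(\alpha)\asymp H$ for $|\alpha|\le1$. Since $|x-\mathbb EZ|\le3\sqrt{HL}$, we have $x=\Lambda'(\alpha)$ for some $\alpha=O(\sqrt{L/H})$.

Tilt the law by $e^{\alpha Z-\Lambda(\alpha)}$, and call the new density of $Z$ $p_\alpha$. The $\xi_t$ remain independent, with tilts $\alpha\gamma^t$. The variable $Z$ now has mean $x$ and variance $\sigma^2=\Lambda''(\alpha)$.

The characteristic functions of the tilted $\xi_t$ have modulus at most $(1+c\omega^2)^{-1/2}$ for a single $c>0$. This holds near zero by the variance bound, for large $|\omega|$ by integration by parts, and in between by compactness. At least $H/2$ indices have $\gamma^t\ge1/2$. For $H\ge8$, the characteristic function of $(Z-x)/\sigma$ is therefore bounded by

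$$(1+c'\omega^2/H)^{-H/4}\le(1+c'\omega^2/8)^{-2}.$$

The centered summands of $(Z-x)/\sigma$ are $O(H^{-1/2})$. By the central limit theorem, this characteristic function converges pointwise to $e^{-\omega^2/2}$, uniformly in $\alpha$. Fourier inversion and dominated convergence give

$$\sigma p_\alpha(x)\to(2\pi)^{-1/2},\qquad\sigma^2p_\alpha'(x)\to0.$$

The claim follows from $(\log p_Z)'=(\log p_\alpha)'-\alpha$. ∎

**The cost at the initial state.** Let $b=1/(1+\epsilon)$. By concavity of $\tanh$ on $[0,\infty)$,

$$b\tanh\frac{\theta b}2\ge b^2\tanh\frac\theta2=b^2\,\frac{2\epsilon+\epsilon^2}{2+2\epsilon+\epsilon^2}>\frac\epsilon{(1+\epsilon)^3}.$$

Choose $h<\theta$ close to $\theta$. Choose an even $C^1$ density $k_0$ supported in $[-b,b]$ and concentrated near $\pm b$. Let $\xi$ have density $k(x)\propto e^{-hx/2}k_0(x)$, and put $v=-\mathbb E\xi$. Then $v\le b\tanh(hb/2)$, and $v$ approaches this value as $k_0$ concentrates. We can therefore arrange that

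$$e^{hx}k(x)=k(-x),\qquad\frac\epsilon{(1+\epsilon)^3}<v<b\epsilon.\tag{8}$$

In particular, $\mathbb Ee^{h\xi}=1$ and $b+v<1$. Fix $h'\in(h,\theta)$.

Consider the chain $Y_0=y$, $Y_{j+1}=\gamma Y_j+\xi_{j+1}$, with independent copies of $\xi$. Put $\beta=\mathbb Ee^{h\xi/2}<1$. Jensen's inequality and $\sum_{i<j}\gamma^i\ge\min\{j,H\}/2$ give

$$\mathbb E_ye^{hY_j/2}\le e^{h\gamma^jy/2}\,\beta^{\min\{j,H\}/2}.\tag{9}$$

For $\delta\in(0,1)$, define

$$G_y(x)=\mathbb E_y\sum_{j\ge0}(1-\delta)^{j+1}k(x-\gamma Y_j).$$

**Lemma 4 (Smoothing by the initial state).** *There are constants $B\ge3$ and $C_2$ such that, whenever $H\ge C_2$, $e^{-H/C_2}\le\delta\le1/C_2$ and $|x|\le1$:*

*(i) $|G_y'(x)|\le C_2$ for all $y$;*

*(ii) $|G_y'(x)|\le h'G_y(x)$ and $G_y(x)\ge e^{-C_2|y|}$ for all $y\le-B$.*

*Proof.* Let $S_j$ be the undiscounted walk with steps $\xi$, and let $G(x)=\sum_{j\ge0}\mathbb Ek(x-S_j)$. This series and its derivative converge locally uniformly, since $\mathbb Ee^{hS_j/2}=\beta^j$.

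Tilt the steps by $e^{h\xi}$. By (8), the tilted steps have mean $v$. Apply the renewal theorem to the tilted walk, with test functions $e^{hx}k(x)$ and $e^{hx}k'(x)$. It gives

$$e^{hx}G(x)\to1/v,\qquad e^{hx}G'(x)\to-h/v\qquad(x\to\infty).$$

Choose $B\ge3$ such that $G>0$ and $|G'|<h'G$ on $[B-3,B+1]$.

We claim that $G_y(x)$ and $G_y'(x)$ are arbitrarily close to $G(x-y)$ and $G'(x-y)$, uniformly for $|y|\le B$ and $|x|\le1$, once $C_2$ is large. Each term of either series converges uniformly as $\gamma\to1$ and $\delta\to0$. For $\gamma\ge2/3$, the $j$th summand vanishes unless $|Y_j|\le3$. By (9), the terms with $j\ge j_0$ sum in absolute value to $O(\beta^{j_0/2}+\beta^{H/2}/\delta)$. Choosing first $j_0$ and then $C_2$ large proves the claim.

Part (i) follows from the claim and the strong Markov property at the first entrance to $[-3,3]$.

For (ii), let $\tau$ be the first $j$ with $Y_j>-B$. The summands with $j<\tau$ vanish, so

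$$G_y(x)=\mathbb E_y\big[(1-\delta)^\tau G_{Y_\tau}(x);\ \tau<\infty\big],$$

and the same identity holds for $G_y'$. If $H\ge B$, then $Y_\tau\in[-B,-B+2]$, so $x-Y_\tau\in[B-3,B+1]$. By the claim, $|G'_{Y_\tau}(x)|\le h'G_{Y_\tau}(x)$, and $G_{Y_\tau}(x)$ exceeds a positive constant. This proves the derivative bound.

Finally, choose $c>0$ with $\Pr[\xi\ge c]\ge c$. While $Y_j$ is negative, each step with $\xi\ge c$ raises it by at least $c$. Hence

$$\mathbb E_y[(1-\delta)^\tau;\ \tau<\infty]\ge(c/2)^{|y|/c+1}.$$

This gives the lower bound after enlarging $C_2$. ∎

**Lemma 5 (The trap).** *Eventually there is a closed set of states, with deterministic dynamics driven by i.i.d. actions $\zeta$ and with costs in $[-1,1]$, such that every state has quantile zero and satisfies Assumptions 1 and 2⁺. It has an entry state $e$ for which $W=\gamma X(e)$ satisfies $|W|\le H$ and*

$$\Pr[W>-B]+\sup_{|x|\le1}|p_W'(x)|=O(\epsilon_0),\qquad\Pr[-U\le W\le-B]\ge\tfrac13,\tag{10}$$

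*where $U=O(1+L^{3/2}/\sqrt H)=o(L)$.*

*Proof.* Let $\zeta$ have a fixed even $C^1$ density supported in $[-1/2,1/2]$. Let $z_u\in[0,\sqrt{2HL}]$ be the $u$-quantile of $\sum_t\gamma^t\zeta_t$, and let $C_1$ be the corresponding constant in Lemma 3. Put

$$\bar\zeta=\zeta-z_u/H,\qquad Z=\sum_t\gamma^t\bar\zeta_t.$$

Then $Z$ has $u$-quantile zero, $\Pr[Z\ge-z_u]=1/2$, and eventually $|\bar\zeta|\le\gamma$.

Let $T$ be the largest integer for which $\Gamma:=\gamma^{-T}\le\frac{\theta}{2C_1}\sqrt{H/L}$. Then $\Gamma\asymp\sqrt{H/L}\to\infty$, and eventually $B\Gamma\le\sqrt{HL}$. Lemma 3 gives

$$|(\log p_Z)'|\le\frac\theta{2\Gamma}\quad\text{on }[-B\Gamma,B\Gamma].\tag{11}$$

Choose a $C^2$ function $\psi$ with $1\le\psi'\le\Gamma$ such that

- $\psi(x)=x$ for $x\ge-B\Gamma$;
- $\psi'(x)=\Gamma$ for $x\le-(B+1)\Gamma$;
- $|(\log\psi')'|\le2(\log\Gamma)/\Gamma$, which is eventually at most $\theta/2$.

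Let $\phi=\psi^{-1}$, and define

$$\phi_{t,z}(x)=\gamma^{-t}\big[\phi(z+\gamma^tx)-\phi(z)\big].$$

Each $\phi_{t,z}$ is increasing, is 1-Lipschitz, and fixes zero.

*Revealing states.* These are the pairs $(t,z)$ with $t\in\{0,1,\dots\}$ and $z\in\mathbb R$. At $(t,z)$, action $\zeta$ costs $\phi_{t,z}(\bar\zeta)$ and leads to $(t+1,z+\gamma^t\bar\zeta)$. The discounted costs telescope to $X(t,z)=\phi_{t,z}(Z)$, whose quantile is zero.

The inverse $\psi_{t,z}$ of $\phi_{t,z}$ has derivative in $[1,\Gamma]$, satisfies $|(\log\psi'_{t,z})'|\le\theta/2$, and maps $[-1,1]$ into $[-\Gamma,\Gamma]$. The density of $X(t,z)$ is $p_Z(\psi_{t,z})\psi_{t,z}'$. By (11), its logarithmic derivative has absolute value at most $\theta$ on $[-1,1]$. This is Assumption 2⁺.

The TD equals the cost, whose absolute value is at most $\gamma$. For a transition from $s=(t,z)$ to $s'$ with cost $c$, we have $c+\gamma X(s')=\phi_{t,z}(\bar\zeta+\gamma Z')$, where $Z'$ is a copy of $Z$. Thus

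$$F_{s'}(-c/\gamma)=\Pr[Z'\le-\bar\zeta/\gamma]=F_s\big(\phi_{t,z}(-\bar\zeta/\gamma)\big).$$

The last argument lies in $[-1,1]$, so both parts of Assumption 1 hold.

*Waiting states.* Let $e_0=(0,0)$. For $1\le j<T$, the state $e_j$ has cost zero and leads to $e_{j-1}$. Then $X(e_j)=\gamma^j\phi(Z)$, so all quantiles and TDs are zero. On $[-1,1]$, the density is $\gamma^{-j}p_Z(\gamma^{-j}x)$, and (11) gives Assumption 2⁺.

*The entry state.* Take $e=e_{T-1}$, so that $W=\phi(Z)/\Gamma$ and $|W|\le H$. On $[-B,1]$, the density $p_W(x)=\Gamma p_Z(\Gamma x)$ has a $(\theta/2)$-Lipschitz logarithm. Since $\Pr[W>0]=\epsilon_0$, it follows that $p_W\le e^{(B+1)\theta/2}\epsilon_0$ on $[-B,1]$. This proves the first part of (10).

Put $U=B+1+z_u/\Gamma^2$, which has the stated order. Then $\psi(-\Gamma U)\le-z_u$, so $\Pr[W\ge-U]\ge1/2$. Subtracting $\Pr[W>-B]=o(1)$ proves the second part. ∎

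**The family of instances.** The states are $s_0$ and the states of the trap. An action is a tuple

$$(\xi,\zeta,\omega,i)\in[-b,b]\times[-\tfrac12,\tfrac12]\times(\mathbb R/\mathbb Z)\times\{0,1\},$$

and its reward is $i$. The policy $\pi_i$ fixes the last coordinate at $i$. It draws $\xi$ and $\zeta$ from the laws above and $\omega$ uniformly, all independently. Thus $V^{\pi_0}=0$ and $V^{\pi_1}=H$. Costs and transitions in the trap use only $\zeta$.

For a subset $J$ of the circle, define the instance $M_J$ at $s_0$ as follows.

- If $i=1$ and $\omega\in J$, the cost is zero and the next state is $e$.
- Otherwise, the cost is $\xi$ and the next state is $s_0$.

The family consists of $M_\varnothing$ and all $M_J$ with $J$ an arc of length $\delta$, where $\delta$ is chosen below. By Lemma 5, only the assumptions at $s_0$ remain to be checked.

**The reference instance.** Consider either policy in $M_\varnothing$, or $\pi_0$ in any $M_J$. The total cost is $\sum_t\gamma^t\xi_t$. Lemma 3 gives Assumption 2⁺, and the quantile is

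$$q_\varnothing=-vH+O(\sqrt{HL}).$$

The TD is $\xi-q_\varnothing/H$. Its absolute value is at most $b+v+o(1)$, which is eventually at most $\gamma$. So Assumption 1 holds. By (8), eventually

$$q_\varnothing\le-1-\Delta_0.\tag{12}$$

**The modified instances.** Consider $\pi_1$ in $M_J$, and let $Y$ be the total cost. The number $N$ of self-loops satisfies $\Pr[N=j]=\delta(1-\delta)^j$. Reversing the order of the i.i.d. costs shows that $Y$ has the law of $Y_N$, where the chain starts at $Y_0=W$ and $N$ is independent of it. Consequently $Y$ has the continuous density $p_Y=\delta(P_1+P_2)$, where

$$P_1=\mathbb E[G_W;\ W\le-B],\qquad P_2=p_W+\mathbb E[G_W;\ W>-B].$$

Put

$$\delta_-=\frac{\epsilon_0}{4H^2},\qquad\delta_+=3\epsilon_0e^{C_2U}.$$

We have $\delta_+\to0$ because $U=o(L)$, and $\log(1/\delta_-)=o(H)$. Hence Lemma 4 eventually applies to every $\delta\in[\delta_-,\delta_+]$. Together with (10), it gives on $[-1,1]$

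$$P_1\ge\tfrac13e^{-C_2U},\qquad|P_1'|\le h'P_1,\qquad P_2\ge0,\qquad|P_2'|=O(\epsilon_0)=o(e^{-C_2U}).$$

Since $h'<\theta$, eventually

$$p_Y>0\quad\text{and}\quad|p_Y'|\le\theta p_Y\quad\text{on }[-1,1].\tag{13}$$

We now choose $\delta$ so that the quantile is exactly zero. At $\delta=\delta_+$,

$$\Pr[Y>0]\ge\delta_+\int_0^1P_1\ge\epsilon_0.$$

At $\delta=\delta_-$, we have $\Pr[N<H^2]\le\epsilon_0/2$. For $j\ge H^2$, we have $\gamma^jW\le He^{-H}\le1$, so (9) eventually gives

$$\Pr[Y_j>0]\le e^{h/2}\beta^{H/2}\le\epsilon_0/2.$$

Thus $\Pr[Y>0]\le\epsilon_0$ at $\delta_-$. The law of $W$ does not depend on $\delta$, so $\Pr[Y>0]$ is continuous in $\delta$. Fix $\delta\in[\delta_-,\delta_+]$ with $\Pr[Y>0]=\epsilon_0$.

By (13), the quantile at $s_0$ is zero and Assumption 2⁺ holds. The TD equals $\xi$ on the self-loop and zero on the transition to the trap. Since eventually $b\le\gamma$, Assumption 1 holds as well.

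**Indistinguishability.** By the bound on $U$, a large enough $C_\epsilon$ ensures $n^*\delta\le0.1$.

Run an algorithm with at most $n^*$ queries on $M_\varnothing$, and independently choose the arc $J$ uniformly at random. The probability that some queried action has $\omega\in J$ is at most $0.1$. Hence this bound also holds for some fixed arc $J$. With the same internal randomness, the runs on $M_\varnothing$ and $M_J$ coincide with probability at least $0.9$.

For (a), the two quantiles differ by more than $\Delta_0$, by (12). A common output cannot be within $\Delta_0/2$ of both. The two error probabilities therefore sum to at least $0.9$.

For (b), take $d_{th}=-1$ in centered units. By (12), $\pi_0$ is always feasible, and $\pi_1$ has margin at least $\Delta_0$ in $M_\varnothing$. In $M_J$, the policy $\pi_1$ is infeasible, so the algorithm selects $\pi_0$ there with probability at least $0.9$. It then selects $\pi_0$ in $M_\varnothing$ with probability at least $0.8$. ∎

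### B.3 Proof of Theorem 3

We return to the notation of Appendix B.1.

**Lemma 6 (Spacing of nearby quantiles).** *Suppose that the first inequality of Assumption 1 holds, $\epsilon_0\le1/5$, and $0<\alpha\le1/4$. If $g_0(x_1)=1+\alpha$ and $g_0(x_2)=1-\alpha$, then $x_2-x_1\le2+4\alpha H$.*

*Proof.* We may assume $x_2-x_1>2$. If $x\in I_t\cap[x_1+1,x_2-1]$, then $Q_{t+1}\in[x_1,x_2]$, and so

$$|g_{t+1}(x)-1|\le g_{t+1}(x_1)-g_{t+1}(x_2).$$

The right side has mean $2\alpha$, and $I_t$ has length at most $\gamma^{t+1}$. By (3),

$$\int_{x_1+1}^{x_2-1}\mathbb E\sum_t\ell_t(x)\,dx\le2\alpha H.$$

By (4), the integrand is at least $(1-\alpha)-\epsilon_0(1+\alpha)\ge1/2$. ∎

**Part (a).** Eventually $\epsilon_0^{-(1-\eta)}\le n^*$, so Theorem 2(a) gives the lower bound. This bound also holds for the larger class defined by Assumption 2.

For the upper bound, let $m=\lfloor\sqrt{n/H}\rfloor\to\infty$. Let $\widehat C$ be the average discounted cost of $m$ independent rollouts of length $\lfloor mH\rfloor$. The truncation error is at most $2H\gamma^{\lfloor mH\rfloor}=o(H)$, and the standard deviation is at most $H/\sqrt m$. By Chebyshev's inequality, $|\widehat C-C^\pi(s_0)|=o(H)$ with probability tending to one, uniformly over instances.

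Theorem 1 places the quantile in $[C^\pi(s_0)-\epsilon_0H,\ C^\pi(s_0)+\Delta]$. Hence $\widehat C+\Delta/2$ has error at most $\Delta/2+o(H)$. The two cases of Theorem 1 give the two stated upper bounds.

**Part (b).** Let $m=\lfloor\sqrt{n\epsilon_0/H}\rfloor\to\infty$, and use $\lfloor m/\epsilon_0\rfloor$ independent rollouts of length $\lfloor mH\rfloor$. Take $\alpha=m^{-1/4}$, and choose $x_1,x_2$ as in Lemma 6.

For the untruncated costs, the numbers of samples exceeding $x_1$ and $x_2$ are binomial, with means $(1\pm\alpha)m+O(1)$ and variances $O(m)$. By Chebyshev's inequality, the empirical $u$-quantile lies in $[x_1,x_2]$ with probability $1-O(m^{-1/2})$. The true quantile also lies in this interval, whose length is $o(H)$ by Lemma 6. Truncation changes every sample, and hence the empirical quantile, by $o(H)$.

Finally, $L/\log H\to\infty$ gives $H=\epsilon_0^{-o(1)}$. Thus $n\ge\epsilon_0^{-(1+\eta)}$ implies $n\epsilon_0/H\to\infty$. ∎
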